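# The Size of the Extended Gamma Posterior under Interval Censoring

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The posterior of a monotone hazard rate with an extended gamma prior is studied for samples of size $n$ containing exact, right censored and interval censored lifetimes. The censoring intervals may overlap in any way. Their endpoints are assumed to be integers not exceeding $T$, where $n\le T\le e^n$. For fixed $\varepsilon$, the posterior agrees on every event, within factors $1\pm\varepsilon$, with an explicit mixture of extended gamma processes governed by a finite Markov chain. The logarithm of the number of states is at most $n^{1/5}(\log T)^{4/5}$ times a power of $\log n$. For increasing hazard rates and a strictly increasing shape function, this order is attained in the worst case, apart from the power of $\log n$. When $T$ is polynomial in $n$, a randomized algorithm finds Bayes estimates with $\exp(n^{1/5+o(1)})$ arithmetic operations and one-dimensional integrals. Under the randomized exponential time hypothesis the exponent $1/5$ is best possible for relative error $1/n$, even for one fixed prior.

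## 1. INTRODUCTION

Dykstra and Laud (1979) introduced the extended gamma process as a prior for monotone hazard rates. Their main result, Theorem 3.3, expresses the posterior given exact observations as a mixture of extended gamma processes; right censored observations only alter the scale function. The mixing variable has one coordinate for each failure.

Lo and Weng (1989) extended this description to other kernels, and James (2005) to completely random measures. For monotone hazard rates Ho (2006) reduced it to a sum over S-paths. All of these results use a likelihood which is an exponential multiplied by linear functions of the process. Laud, Smith and Damien (1996) developed Monte Carlo methods for the posterior.

The likelihood loses this form when a unit is inspected only occasionally, so that its failure is merely known to lie in an interval. One may expand the likelihood into as many as $2^n$ signed terms, or integrate over the missing failure times. Simulation with latent variables is used by Ishwaran and James (2004) for panel counts and by Jongbloed, van der Meulen and Pang (2019) for concave distribution functions. For the related problem of counting the orderings consistent with interval censored data, Loots (2026) gives an exact recurrence whose cost is exponential in the number of classes of simultaneously open intervals. None of these papers gives a subexponential bound for arbitrary overlaps.

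We extend the theorem of Dykstra and Laud to such data, with interval endpoints on a lattice, and determine how large the mixing variable has to be. If the number of lattice points is polynomial in $n$, a Markov chain with $\exp(n^{1/5+o(1)})$ states reproduces the posterior to any fixed relative accuracy, whatever the data. For some data no smaller order will do. The exponent is the one associated with convex functions, although the hazard rate is only monotone. The reason is that the data need only be approximated across one time point at a time, and there they involve the hazard rate through its integral.

Several tools are borrowed. Lemma 7.1 adapts the covering of convex functions due to Bronshtein (1976). Lemma 7.2 combines chaining for likelihood ratios, as in Cesa-Bianchi and Lugosi (2001), with uniform importance sampling, as in Langberg and Schulman (2010). Theorem 3.3 uses the fooling set argument of communication complexity (Kushilevitz and Nisan, 1997). The results concern orders of growth, and the constants are too large for the algorithm to be recommended at ordinary sample sizes.

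## 2. THE EXTENDED GAMMA PROCESS

Let $\alpha$ be a locally finite measure on $[0,\infty)$, identified with the shape function $\alpha[0,t)$. Let $\beta$ be a measurable function bounded away from $0$ and $\infty$. Write $\Gamma(\alpha,\beta)$ for the law of the random measure $\mu$ obtained by weighting a gamma process of shape $\alpha$ by $\beta$. Its restrictions to disjoint sets are independent. The hazard rate, hazard function and survival function are
$$r(t)=\mu[0,t),\qquad H(t)=\int(t-s)^+\mu(ds),\qquad S(t)=e^{-H(t)}.$$

For bounded $f\ge0$ of bounded support, put $\mu(f)=\int f\,d\mu$. We use two identities of Lo and Weng (1989):
$$e^{-\mu(f)}\,\Gamma(\alpha,\beta)(d\mu)=e^{-\int\log(1+\beta f)\,d\alpha}\;\Gamma\Big(\alpha,\frac{\beta}{1+\beta f}\Big)(d\mu),\tag{2.1}$$
$$\mu(f)\,\Gamma(\alpha,\beta)(d\mu)=\int f(z)\beta(z)\,\Gamma(\alpha+\delta_z,\beta)(d\mu)\,\alpha(dz).\tag{2.2}$$

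There are $n\ge3$ observations, and censoring is noninformative. Each observation is exact ($X_i=x_i$), right censored ($X_i\ge x_i$), or *bracketed* ($a_i\le X_i<b_i$). Left censoring is the case $a_i=0$. Throughout we assume that
$$x_i\in[0,T)\text{ are real},\qquad 0\le a_i<b_i\le T\text{ are integers},\qquad n\le T\le e^n,\tag{2.3}$$
with $T$ an integer. A change of time unit preserves the class of priors, so any common recording unit may be taken as $1$. The condition $T\ge n$ can always be met by enlarging $T$.

The likelihood is
$$\Lambda=L\prod_{\rm exact}r(x_i)S(x_i)\prod_{\rm right\ censored}S(x_i),\qquad L=\prod_{\rm bracketed}\{S(a_i)-S(b_i)\}.$$
We suppose that its prior mean $Z$ is positive, and denote the posterior by $\Pi$. Put
$$\hat\beta(s)=\frac{\beta(s)}{1+\beta(s)\sum_i(x_i-s)^+},$$
the sum being over the exact and right censored observations. By (2.1), $\Pi$ has density proportional to $L\prod_{\rm exact}r(x_i)$ with respect to $\Gamma(\alpha,\hat\beta)$. Expectation under this last law is written $\hat E$. The process on $[T,\infty)$ remains independent of the rest and keeps its prior law.

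Call $[k,k+1)$ the $k$th *cell*, and let $\mu_k$ be the restriction of $\mu$ to it. A law for $\mu$ on $[0,T)$ is a *Markov mixture of size $K$* if there is a Markov chain $\sigma_0,\dots,\sigma_{T-1}$, with at most $K$ states at each step, such that:

1. Given the chain, the $\mu_k$ are independent, and the law of $\mu_k$ depends only on $k$ and $\sigma_k$.
2. Each of these laws is a mixture of extended gamma laws whose shapes are $\alpha$ plus at most $n$ unit atoms.

Such a law is in particular a mixture of extended gamma processes.

The letters $C$ and $c$ stand for positive absolute constants which may change from place to place. For $0<\varepsilon\le1/2$ we set
$$A=n^{1/5}(\log T)^{4/5},\qquad K(\varepsilon)=\exp\{CA(\log n)^3+C\log n\,\log(1/\varepsilon)\}.$$
Note that $\log n\le\log T\le A$.

## 3. RANDOM HAZARD RATES UNDER INTERVAL CENSORING

We begin with a statement about $L$ which does not involve the prior. Let $\pi_k=S(k)-S(k+1)$. A *network* is a graph, possibly with multiple edges, whose vertices lie in layers $0,\dots,T$, with a single vertex in the first layer and in the last. An edge $e$ of cell $k$ joins layer $k$ to layer $k+1$. It carries a weight $\omega(e)>0$ and an integer count $c(e)\ge0$. Along every path $(e_0,\dots,e_{T-1})$ the counts add up to the number of brackets. The *value* of the network is
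$$\tilde L=\sum_{\rm paths}\ \prod_{k=0}^{T-1}\omega(e_k)\,\pi_k^{c(e_k)}.$$
A path may be read as an allocation of the bracketed failures to cells.

**THEOREM 3.1.** For any brackets satisfying (2.3) there is a network with at most $K(\varepsilon)$ edges such that
$$(1-\varepsilon/4)L\le\tilde L\le(1+\varepsilon/4)L\tag{3.1}$$
simultaneously for all nondecreasing and all nonincreasing hazard rates with $H(T)<\infty$. A randomized construction using $K(\varepsilon)$ operations produces such a network with probability at least $1-\varepsilon$.

We next attach a mixture to a network. For cell $k$ put
$$I=\mu[k,k+1),\qquad Y=\int_{[k,k+1)}(k+1-s)\,\mu(ds).$$
A *state* $\sigma_k$ consists of an edge $e_k$ of cell $k$, a *label* $(N,D,j,l)$ and a pair $(j',l')$. Here $N,j,l,j',l'\in\{0,\dots,n\}$ and $D\in\{0,\dots,nT\}$. With $c=c(e_k)$, let $g_{\sigma_k}(\mu_k)$ be the coefficient of $y^{j'}z^{l'}$ in
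$$e^{-NY-DI}\,(1-e^{-I}+e^{-I}y)^j\,(1-e^{-Y}+e^{-Y}y)^c\,(I+z)^l\prod_{\substack{x_i\ \rm exact\\ k\le x_i<k+1}}\big(\mu[k,x_i)+z\big).\tag{3.2}$$
A sequence $\sigma_0,\dots,\sigma_{T-1}$ is *consistent* if:

- its edges form a path;
- the label of $\sigma_{T-1}$ is $(0,0,0,0)$;
- for $k\ge1$, the label of $\sigma_{k-1}$ equals the vector $(N+c,\,D+N,\,j',\,l')$ formed from $\sigma_k$;
- $j'=l'=0$ in $\sigma_0$.

The following is our main result.

**THEOREM 3.2.** Let the prior be $\Gamma(\alpha,\beta)$, let the data satisfy (2.3), and take a network as in Theorem 3.1. Give each consistent sequence a probability proportional to
$$\prod_{k=0}^{T-1}\omega(e_k)\,\hat E g_{\sigma_k}.\tag{3.3}$$
Given the sequence, let the $\mu_k$ be independent, with densities $g_{\sigma_k}/\hat Eg_{\sigma_k}$ relative to their laws under $\Gamma(\alpha,\hat\beta)$. The resulting law $\tilde\Pi$ is a Markov mixture of size at most $K(\varepsilon)$, and for every event $F$,
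$$(1-\varepsilon)\Pi(F)\le\tilde\Pi(F)\le(1+\varepsilon)\Pi(F).\tag{3.4}$$

If there are no brackets, one may use a single path with zero counts. Then $\tilde\Pi=\Pi$, and we recover the posterior of Dykstra and Laud, with $l$ playing the part of Ho's S-path. In general the same network serves for all $\alpha$ and $\beta$.

Given $\sigma_t$, the parts of a Markov mixture before and after time $t$ are independent. Thus the next theorem shows that the order $A$ is correct in both $n$ and $T$.

**THEOREM 3.3.** Let the shape function be strictly increasing, let $n$ exceed an absolute constant, and let $n\le T\le e^n$. There are data satisfying (2.3) and an integer $t$ with the following property. If $\Pi/2\le\tilde\Pi\le2\Pi$, and $\tilde\Pi$ is a mixture of $K$ laws under each of which the restrictions of $\mu$ to $[0,t)$ and $[t,T)$ are independent, then $K\ge e^{cA}$.

When $\log T$ is of order $n$, exponentially many states are required. Some limit on the precision of the inspection times is therefore needed for any subexponential bound. The proofs of all three theorems are in Section 7.

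## 4. DECREASING HAZARD RATES

Now let $\alpha$ be a finite measure on $[0,\infty]$, and let $r(t)=\mu[t,\infty]$. In the definition of $\hat\beta$, replace $(x_i-s)^+$ by $\min(x_i,s)$. Theorem 3.1 already covers these hazard rates, and only the chain has to be changed.

**THEOREM 4.1.** For this prior and data satisfying (2.3), there is a Markov mixture of size at most $K(\varepsilon)$ satisfying (3.4), where the restriction of $\mu$ to $[T,\infty]$ is treated as a further piece with law depending on $\sigma_{T-1}$. Theorem 6.1 below also holds for this prior.

The proof is in Section 7.

## 5. BAYES ESTIMATORS

Under integrated squared error loss, the Bayes estimates of the hazard rate, survival function and density are the posterior means of $r(t)$, $S(t)$ and $r(t)S(t)$. The Bayes estimate of the probability of $[a,b)$ is the posterior mean of $S(a)-S(b)$.

These quantities are nonnegative. By (3.4), their means under $\tilde\Pi$ have relative error at most $\varepsilon$, simultaneously for all $t$, $a$ and $b$. This remains true where the estimate is very small, as it may be in the tail.

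For $t<T$ and integers $a<b\le T$, these means are obtained from ratios of sums of the products (3.3). To insert a factor $S(t)$, add $t$ to the sum defining $\hat\beta$ and retain the constant in (2.1). To insert $r(t)$, add $t$ to the exact times in (3.2). To insert $\pi_k$, raise every count in cell $k$ by one. The ranges of the labels are then those for $n+1$ observations.

## 6. COMPUTATION

An *operation* will mean an arithmetic operation on real numbers, a comparison, an exponential, a logarithm, a coin toss with given probability, or the evaluation of one of the integrals
$$\int\log(1+\beta f)\,d\alpha,\qquad \int\Big(\frac{\beta}{1+\beta f}\Big)^q d\alpha\quad(q\le n+1)\tag{6.1}$$
over an interval on which $f$ is affine and nonnegative.

**THEOREM 6.1.** Under (2.3), a randomized algorithm using $K(\varepsilon)$ operations does the following with probability at least $1-\varepsilon$. It finds the transition probabilities of a mixture satisfying (3.4). It also finds, with relative error at most $\varepsilon$, the number $Z$ and the estimates of Section 5 at any given $t<T$ and integers $a<b\le T$.

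**PROOF:** Construct the network by Theorem 3.1. Consistency restricts only neighbouring states. Hence forward and backward summation gives the sum of (3.3) and the transition probabilities in $K(\varepsilon)$ operations, once the numbers $\hat Eg_\sigma$ are known. By (7.5) below and (3.1), this sum, multiplied by the constant arising from (2.1), is within factors $1\pm\varepsilon/4$ of $Z$.

The coefficient of $y^{j'}$ in the first three factors of (3.2) is a linear combination of $O(n^2)$ exponentials in $I$ and $Y$. Each is absorbed into the scale by (2.1). It remains to take the expectation of the last two factors under an extended gamma law, with scale $\beta'$ say.

Cut the cell at the exact times. The increments are independent, with $q$th cumulants $(q-1)!\int(\beta')^q d\alpha$, so their moments follow from (6.1). Start with $P(z)=z^l$ and move from right to left. On crossing an increment $X$, replace $P(z)$ by $EP(z+X)$. At each exact time, multiply by $z$. This takes $n^{O(1)}$ operations. ∎

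For polynomial $T$ and $\varepsilon=1/n$, the cost is $\exp(n^{1/5+o(1)})$. Theorem 3.3 leaves open whether a method of some other kind could be faster. We use the following assumption, which follows from the randomized exponential time hypothesis (Impagliazzo, Paturi and Zane, 2001).

**(S)** For no $\delta>0$ can a randomized algorithm decide satisfiability of 3-CNF formulas with $N$ clauses in time $\exp(O(N^{1-\delta}))$.

**THEOREM 6.2.** Assume (S), and take the increasing hazard rate prior with $\alpha[0,t)=t$ and $\beta\equiv2$. Consider samples of $n$ bracketed or right censored observations whose times lie in $[0,1]$ and are multiples of $1/T_0$, where $T_0\le n$. For no $\delta>0$ can a randomized algorithm with running time $\exp(O(n^{1/5-\delta}))$ do either of the following, with probability at least $2/3$ for every such sample:

(i) find $Z$ within a factor $\exp(n^{1/5})$;

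(ii) find, with relative error $1/n$, the Bayes estimate of the probability of a given $[a,b)$, where $a,b$ are such times or $b=\infty$.

The proof is in Section 7. This is the prior used in the simulations of Dykstra and Laud.

For these samples the algorithm of Theorem 6.1, with $\varepsilon=1/n$, needs only $n^{O(1)}$ digits, so the two theorems are comparable. Indeed, the integrals are elementary, and the computed sums have $\exp(n^{O(1)})$ terms, each a product of polynomially many factors of size at most $\exp(n^{O(1)})$. Also $Z\ge\exp(-n^{O(1)})$, as is seen from the event that $\mu[0,1/(2T_0))\ge1$ and $\mu[0,1)\le2$.

## 7. PROOFS OF THEOREMS

Fix an integer $t$ and $n'\le n$ brackets with $a_i<t<b_i$. Call $H$ *admissible* if the numbers $h_k=H(k+1)-H(k)$, $0\le k<T$, are nonnegative and monotone in either direction, and each bracket has positive probability. Put
$$U_i=H(t)-H(a_i),\qquad V_i=H(b_i)-H(t),\qquad p_i=\frac{S(a_i)-S(t)}{S(a_i)-S(b_i)}.$$
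The odds of $p_i$ are $(e^{U_i}-1)/(1-e^{-V_i})$. Let $\theta_i(H)=\vartheta(U_i,V_i)$ be the logarithm of these odds, truncated to $[-\log n,\log n]$. Vectors are measured in the maximum norm.

**LEMMA 7.1.** For $0<\eta\le1$ and $\ell=\log(T/\eta)$, there is a set $\Theta_\eta\subset[-\log n,\log n]^{n'}$ containing a point within $\eta$ of every admissible $\theta(H)$, with
$$\log|\Theta_\eta|\le C(\log n)^{1/2}\,\eta^{-1/2}\,\ell\,\log(n\ell/\eta).$$
It can be listed in a number of operations whose logarithm obeys the same bound.

**PROOF:** The function $\vartheta$ is nondecreasing in $U$ and nonincreasing in $V$. It equals $\log n$ when $U\ge\log(n+1)$. Differentiation then shows that it is Lipschitz in $(\log U,\log V)$ with constant $O(\log n)$. Take $\xi=\eta/(C\log n)$ with $C$ large. It suffices to make a bounded number of approximations, each with error $O(\xi\log n)$.

Let $\kappa=\min(h_{t-1},h_t)$. By monotonicity, $\kappa\le\min(U_i,V_i)\le T\kappa$. If $\kappa=0$, then $\theta$ is one of two constant vectors, which we include in $\Theta_\eta$. Otherwise put $\tau=\xi/(nT)$ and modify $h$ in three steps, each preserving monotonicity.

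First, if $\kappa<\tau$, multiply $h$ by $\tau/\kappa$. Both before and after, $\min(U_i,V_i)\le\xi/n$, and the log odds lie between $\log(U_i/V_i)$ and $\log(U_i/V_i)+U_i+V_i$. If $U_i/V_i\in[1/(2n),2n]$, the change is at most $3\xi$. Outside this range, monotonicity of $\vartheta$ shows that both values are truncated at the same end.

Second, raise every $h_k$ to at least $\xi\tau/T$. Since $U_i,V_i\ge\tau$, they grow by factors of at most $1+\xi$.

Third, lower every $h_k$ to at most $R=\log((n+1)/\xi)$. If $U_i$ changes, then $\theta_i=\log n$ before and after. If only $V_i$ changes, it remains at least $R$, and $\theta_i$ moves by at most $\xi$.

Now $V(y)=H(t+y)-H(t)$ and $V(y)-V(y-1)$ are monotone in $y\ge1$. Their logarithms lie in a fixed interval of length $O(\ell)$. Divide the integers $1\le y\le T-t$ into $O(\ell\xi^{-1/2})$ runs, on each of which both sequences vary by a factor of at most $e^{\sqrt\xi}$. Between two points $y_0<y_1$ of a run, $V$ differs from its chord by at most
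$$(e^{\sqrt\xi}-1)\{V(y_1)-V(y_0)\}\le(e^{\sqrt\xi}-1)^2V(y_0)\le4\xi V(y_0).$$

In each run record the least and greatest of the numbers $b_i-t$ which it contains, if any, and the values of $V$ there rounded to powers of $e^\xi$. Linear interpolation recovers every $\log V_i$ within $O(\xi)$. There are $O(n^2\ell^2/\xi^2)$ possible records for a run. Treat $H(t)-H(t-x)$ in the same way, and apply $\vartheta$ to all pairs of such descriptions. ∎

For $s\in\{0,1\}^{n'}$ let $P_H(s)=\prod_ip_i^{s_i}(1-p_i)^{1-s_i}$. Let $P^\phi$ denote the product law with log odds $\phi$. From now on $\eta=(\log T/n)^{2/5}$, so that
$$n\eta^2=\eta^{-1/2}\log T=A.$$
Let $Q$ be the average of $P^\phi$ over $\phi\in\Theta_\eta$, and let $d=\lceil\log_2(2n+1)\rceil$.

**LEMMA 7.2.** Let $0<\delta<1/2$ and $M=\lceil\exp\{CA(\log n)^{3/2}+C\log(1/\delta)\}\rceil$, with $C$ large. Let $s^1,\dots,s^M$ be independent draws from $Q$. Except with probability $\delta(2M)^{-d}$,
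$$\Big|\frac1M\sum_{j=1}^M\frac{P_H(s^j)}{Q(s^j)}-1\Big|\le\delta\quad\text{for all admissible }H.\tag{7.1}$$

**PROOF:** We first bound the moments of $W(s)=\sup_HP_H(s)/Q(s)$. Write $A'=A(\log n)^{3/2}$ and $\Theta^j=\Theta_{\eta2^{-j}}$. Since $\log T\le n$, Lemma 7.1 gives
$$\log|\Theta^j|\le CA'\,2^{j/2}(1+j)^2.$$

Truncation of the log odds gives $P_H\le(1+1/n)^nP^{\theta(H)}\le eP^{\theta(H)}$. Let $\bar s$ be the mean of $P^\phi$. Convexity of $\log(1+e^x)$ gives
$$P^\theta(s)\le P^\phi(s)\exp\langle\theta-\phi,\,s-\bar s\rangle.$$
Let $X_\phi(s)$ be the supremum of this inner product over those $\theta(H)$ within $\eta$ of $\phi$. Discard from the following sum any $\phi$ for which there are none. Since $Q\ge P^\phi/|\Theta^0|$, we have for $q\ge1$
$$E_QW^q\le e^q|\Theta^0|^{q-1}\sum_{\phi\in\Theta^0}E_{P^\phi}\,e^{qX_\phi}.\tag{7.2}$$

Each $\theta(H)-\phi$ in the supremum can be written $\sum_{j\ge1}(\phi_j-\phi_{j-1})$, where $\phi_0=\phi$, $\phi_j\in\Theta^j$ and $\|\phi_j-\phi_{j-1}\|\le3\eta2^{-j}$. Thus $X_\phi\le\sum_jX_j$, where $X_j$ is the maximum of the inner product over all such pairs at level $j$. Hoeffding's lemma gives $E\exp\langle v,s-\bar s\rangle\le\exp(n\|v\|^2/8)$. By Hölder's inequality with exponents $2^j$,
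$$\log E_{P^\phi}e^{qX_\phi}\le\sum_{j\ge1}2^{-j}\Big\{\log\big(|\Theta^j||\Theta^{j-1}|\big)+\tfrac98q^2n\eta^2\Big\}\le CA'+2q^2A.$$
Take $q=12(d+1)=O(\log n)$. Then (7.2) yields $\|W\|_{L^q(Q)}\le e^{CA'}\le M^{1/6}$, if the constant in $M$ is large enough.

Let $G=\{W\le M^{1/3}\}$. Markov's inequality gives $Q(G^c)\le M^{-2d-2}$, so all draws lie in $G$ except with probability $M^{-2d-1}$. By the Cauchy–Schwarz inequality, every admissible $H$ satisfies
$$P_H(G^c)\le M^{1/6}M^{-d-1}\le\delta/4.$$
For fixed $H$, Hoeffding's inequality shows that the sample average of $1_GP_H/Q$ is within $\delta/4$ of $P_H(G)$, except with probability $2\exp(-\delta^2M^{1/3}/8)$.

Finally, $Q\ge(n+1)^{-n}$, so $P_H(s)/Q(s)$ is Lipschitz in $(p_i)$ with constant $n(n+1)^n$. Divide $[0,1]^{n'}$ into cubes of side at most $\delta/(2n(n+1)^n)$. Choose one admissible $H$ for each cube which contains its vector $(p_i)$. There are at most $\exp\{Cn^2\log(n/\delta)\}$ representatives, and accuracy $\delta/2$ for them implies (7.1). Since $M$ exceeds any prescribed power of $n/\delta$ when its constant is large, the union bound gives the stated probability. ∎

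**PROOF OF THEOREM 3.1:** Multiplying (7.1) by the likelihood of the $n'$ brackets shows that this likelihood is approximated, within factors $1\pm\delta$, by
$$\sum_{j=1}^M\frac1{MQ(s^j)}\prod_{i:\,s^j_i=1}\{S(a_i)-S(t)\}\prod_{i:\,s^j_i=0}\{S(t)-S(b_i)\}.\tag{7.3}$$
If a bracket has probability zero, both expressions vanish. Hence this holds for every monotone hazard rate.

Let $t_0<\dots<t_J$ be the bracket endpoints together with $0$ and $T$, so that $J\le2n+1$. We construct recursively a network on $[t_u,t_v)$ for any collection of brackets contained in this interval and having endpoints among the $t_i$.

If $v=u+1$, the collection consists of $b$ copies of the interval itself. Let a vertex record the number $i$ of failures allocated so far, beginning at $0$ and ending at $b$. Join $i$ to $i'\ge i$ by an edge of count $i'-i$ and weight $\binom{b-i}{i'-i}$. By the multinomial theorem the value is exact. There are at most $(n+1)^2T$ edges.

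Otherwise let $t=t_{\lfloor(u+v)/2\rfloor}$, and apply (7.3) to the brackets which straddle $t$. In each of the $M$ terms, every bracket now lies on one side of $t$. Construct networks for the two sides and join them in series. Multiply the weights in the first cell by $1/(MQ(s^j))$. Then join the $M$ results in parallel. Values multiply in series and add in parallel. If no bracket straddles $t$, a single series connection suffices.

The depth is at most $d$. The final network therefore has at most $(2M)^d(n+1)^2T$ edges. Lemma 7.2 is used at most $(2M)^d$ times, with fresh draws each time, so all uses succeed with probability at least $1-\delta$. In that case, by induction, the value on $[t_u,t_v)$ is correct within factors $(1\pm\delta)^{v-u-1}$. Taking $\delta=\varepsilon/(16n)$ gives (3.1) and the bound $K(\varepsilon)$. Listing $\Theta_\eta$, drawing from $Q$ and evaluating $Q$ also fall within this bound. ∎

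**PROOF OF THEOREM 3.2:** Define
$$\Phi_k(N,D,j,l)=e^{-NH(k)-Dr(k)}\,(1-e^{-r(k)})^j\,r(k)^l.$$
On cell $k$ we have $r(k+1)=r(k)+I$ and $H(k+1)=H(k)+r(k)+Y$. With $y=1-e^{-r(k)}$ and $z=r(k)$, it follows that
$$1-e^{-r(k+1)}=1-e^{-I}+e^{-I}y,\qquad \pi_k=e^{-H(k)}(1-e^{-Y}+e^{-Y}y),\qquad r(x_i)=\mu[k,x_i)+z.$$
Comparison with (3.2) gives
$$\Phi_{k+1}(N,D,j,l)\,\pi_k^c\prod_{\substack{x_i\ \rm exact\\k\le x_i<k+1}}r(x_i)=\sum_{j',l'}g_{\sigma_k}(\mu_k)\,\Phi_k(N+c,D+N,j',l').\tag{7.4}$$

Now $\Phi_T(0,0,0,0)=1$, and $\Phi_0$ is the indicator of $j=l=0$. Apply (7.4) for $k=T-1,\dots,0$ along each path. The labels stay in the stated ranges, and we obtain
$$\tilde L\prod_{\rm exact}r(x_i)=\sum_{\sigma\ \rm consistent}\ \prod_k\omega(e_k)\,g_{\sigma_k}(\mu_k).\tag{7.5}$$

The $\mu_k$ are independent under $\Gamma(\alpha,\hat\beta)$. Thus $\tilde\Pi$ has density proportional to (7.5), and (3.4) follows from (3.1) after normalization. The weights (3.3) and the consistency conditions involve only neighbouring states, so $\sigma$ is a Markov chain. The number of states is at most $(n+1)^6T$ times the number of edges.

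Each $g_\sigma$ which occurs is a nonnegative combination of products of an exponential $e^{-\mu(f)}$ and at most $n$ factors of the form $\mu(f)$ or $1-e^{-\mu(f)}$. Write
$$1-e^{-\mu(f)}=\int_0^1\mu(f)e^{-w\mu(f)}\,dw.$$
One application of (2.1) and at most $n$ of (2.2) then express the law of $\mu_k$ as a mixture of the required form. ∎

**PROOF OF THEOREM 3.3:** Put
$$J=\lfloor(\log T)/4\rfloor,\qquad m=\lfloor(n/J)^{1/5}\rfloor,\qquad t=3m8^J,\qquad \rho=1/(6m4^J).$$
For large $n$ we have $4m8^J\le T$ and $Jm\ge cA$.

Going left from $t$, lay down groups $j=1,\dots,J$. Group $j$ consists of $m$ blocks, each of length $2\cdot8^j$ and mass $\rho2^{-j}/m$. Going right from $t$, do the same with length $2\cdot2^j$ and mass $\rho2^j/m$. Pair the left and right blocks within each group, and let $a_i,b_i$ be the centres of the $i$th pair. The data consist of $m^4$ copies of each bracket $[a_i,b_i)$, filled up to size $n$ with observations right censored at $0$.

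For $x,y\in\{0,1\}^{Jm}$ define a measure as follows. The mass of the $i$th left block is placed at its centre if $x_i=1$ and spread uniformly otherwise. The right blocks are governed in the same way by $y$. These choices do not affect $H$ outside the block concerned. At its centre they change $H$ by one eighth of the mass times the length. In group $j$ this is $\rho4^j/(4m)$ on either side.

Summing geometric series shows that $H(t)-H(a_i)$ and $H(b_i)-H(t)$ are at most $6\rho m4^j\le1$, and that $H(t)\le1$. Write $S(a_i)=u_{x_i}$ and $S(b_i)=v_{y_i}$. Then
$$\frac{(u_1-v_0)(u_0-v_1)}{(u_1-v_1)(u_0-v_0)}=1-\frac{(u_1-u_0)(v_1-v_0)}{(u_1-v_1)(u_0-v_0)}\le1-\frac c{m^4}.$$
If $|x-y|$ denotes Hamming distance, the likelihood consequently satisfies
$$\Lambda(x,y)\Lambda(y,x)\le e^{-c|x-y|}\Lambda(x,x)\Lambda(y,y).\tag{7.6}$$

Under the prior, the masses of disjoint short intervals are independent, and each has support $[0,\infty)$. Hence there are events $E_x$ and $F_y$ of positive prior probability, depending on $\mu$ before and after $t$ respectively, such that $\Lambda$ is within a factor $2$ of $\Lambda(x,y)$ on $E_x\cap F_y$.

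Let $R(x,y)=\tilde\Pi(E_x\cap F_y)$. It is within a factor $4$ of $\Lambda(x,y)P(E_x)P(F_y)/Z$, where $P$ is the prior. So $R$ satisfies (7.6) with an extra factor $4^4$ on the right.

By assumption $R(x,y)=\sum_{k=1}^Kf_k(x)g_k(y)$ with nonnegative terms. Assign to each $x$ an index $k$ for which $f_k(x)g_k(x)\ge R(x,x)/K$. If $x$ and $y$ receive the same index, then
$$R(x,y)R(y,x)\ge K^{-2}R(x,x)R(y,y).$$
A Hamming ball of radius $Jm/4$ contains at most a fraction $e^{-Jm/8}$ of the cube. Greedy selection therefore gives at least $e^{Jm/8}$ vectors at mutual distances at least $Jm/4$. Either $K\ge e^{Jm/8}$, or two of them share an index and $K^2\ge4^{-4}e^{cJm/4}$. ∎

**PROOF OF THEOREM 4.1:** Put $B(k)=\int_{[0,k)}s\,\mu(ds)$, and now let $Y=\int_{[k,k+1)}(s-k)\,\mu(ds)$. Then
$$H(k)=B(k)+kr(k),\qquad r(k)=r(k+1)+I,\qquad h_k=r(k+1)+Y,\qquad B(k+1)=B(k)+Y+kI.$$
Define $\Psi_k(N,D,j,l)=e^{NB(k)-Dr(k)}(1-e^{-r(k)})^jr(k)^l$. The calculation leading to (7.4) gives
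$$\Psi_k(N,D,j,l)\,\pi_k^c\prod_{\substack{x_i\ \rm exact\\k\le x_i<k+1}}r(x_i)=\sum_{j',l'}g(\mu_k)\,\Psi_{k+1}(N-c,D+ck,j',l').$$
Here $g$ is defined by (3.2), with $\mu[x_i,k+1)$ in place of $\mu[k,x_i)$ and with first factor $\exp\{-(N-c)(Y+kI)-(D+ck)I\}$.

Start at $k=0$ with $N$ equal to the number of brackets and $D=j=l=0$. Then $N-c\ge0$ along every path, and $N=0$ at the end. The remaining factor $\Psi_T$ depends only on $\mu[T,\infty]$ and is of the same kind as $g$. The proofs of Theorems 3.2 and 6.1 now apply. ∎

**PROOF OF THEOREM 6.2:** We use the following consequence of Dinur (2007) and Papadimitriou and Yannakakis (1991). There are constants $d$ and $\kappa>0$, and a polynomial time map from 3-CNF formulas with $N$ clauses to graphs with $m\le N(\log N)^{O(1)}$ vertices and degrees at most $d$, with this property. The least size $\tau$ of a vertex cover is $2m/3$ if the formula is satisfiable, and at least $(2/3+\kappa)m$ otherwise.

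The first paper supplies a formula of quasilinear size with a constant gap. The second bounds the occurrences of each variable at linear cost. One then takes a triangle for each clause and joins contradictory literals.

Number the vertices $0,\dots,m-1$, and let $\mathcal E$ be the edge set. Observe that $\tau$ is the minimum over $x\in\{0,1\}^m$ of
$$\tau(x)=\sum_u(1-x_u)+\sum_{uw\in\mathcal E}x_ux_w.$$
Small constants $\gamma$ and $\eta$ will be fixed at the end. Terms $o(\cdot)$ refer to $m\to\infty$ with these fixed, and are uniform in the graph and in $\mu$.

*The target.* In this proof write $T=T_0=10m$. Let $\nu$ be $T$ times the image of $\mu$ under $s\mapsto Ts$. The $\nu$-mass of an interval of length $l$ is gamma with shape $l/T$ and scale $2T$. Put $G(k)=T^2H(k/T)=\int(k-s)^+\nu(ds)$. Its second difference is
$$\nabla G(k)=G(k+1)-2G(k)+G(k-1)=\int(1-|s-k|)^+\nu(ds).$$

Block $u$ consists of the five points $k_{u,i}=5m+5u+i$, $0\le i\le4$. Let $C_{u,i}=[k_{u,i},k_{u,i}+1)$ for $-1\le i\le4$. Define $G_*$ by the following conditions:

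- $G_*(0)=0$, and $G_*(k)=T(k-T/4)$ at $k=5m-2$ and $k=5m-1$;
- $\nabla G_*(5m-1)=20$;
- $\nabla G_*=(20,1,20,1,20)$ on each block.

Let $\Delta=G-G_*$, and let $\Delta_u\in\mathbb R^5$ be its restriction to block $u$, with Euclidean norm $|\cdot|$. The two values of $x_u$ will correspond to
$$v^1=\tfrac16(-1,2,-1,0,0),\qquad v^0=\tfrac16(0,0,-1,2,-1).$$

*The data.* A *test* is a quadruple $(a,b,\zeta,\omega)$, with residual $y=\Delta(b)-\Delta(a)-\zeta$. We use:

- a point test $(0,k,0,1)$ for each point $k$ of each block;
- a pair test $(k_{u,1},k_{u,3},-1/6,\gamma)$ for each vertex $u$;
- a pair test $(k_{u,1},k_{w,3},1/6,\gamma)$ for each edge with $u<w$.

If $\Delta_u=v^{x_u}$ for all $u$, each pair residual has modulus at most $1/2$. Their squares then add up to
$$(m+|\mathcal E|)/36+2\tau(x)/9.\tag{7.7}$$

For each test put $D_*=\{G_*(b)-G_*(a)+\zeta\}/T^2$. It lies in $[1/T,C]$, and is at least $1/4$ for a point test. With $\lambda=T^4\log T$, choose integers $p$ within $1$ of $8\omega\lambda\sinh^2(D_*/2)$ and $q$ within $1$ of $p/(e^{D_*}-1)$.

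For a point test, include $p$ brackets $[0,b/T)$ and $q$ observations right censored at $b/T$. For a pair test, remove $p+q$ of the observations right censored at $a/T$. Replace them by $p$ brackets $[a/T,b/T)$ and $q$ observations right censored at $b/T$. This is possible for small $\gamma$ and large $m$. Indeed, a point test has $q\ge c\lambda$, a pair test has $p+q\le C\gamma\lambda$, and each $a$ is used by at most $d+1$ pair tests. The sample size $n$ is of order $m^5\log m$.

Each test contributes
$$f(D)=p\log(1-e^{-D})-qD,\qquad D=D_*+y/T^2,$$
to $\log\Lambda$. We have $|f'(D_*)|\le1$ and $f''(D)=-p/\{4\sinh^2(D/2)\}$. Hence, uniformly for $|y|\le4$,
$$f(D_*)-f(D)=\{\omega y^2+o(1)\}\log T.$$
Let $K_0=\sum f(D_*)$ and $F=\sum\omega\min(y^2,16)$, both sums being over the tests. By concavity of $f$,
$$\log\Lambda\le K_0-\{F-o(m)\}\log T.\tag{7.8}$$
The reverse inequality holds, up to $o(m)\log T$, when all $|y|\le4$. Put $F_0=13m/6+\gamma(m+|\mathcal E|)/36$.

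*An upper bound for $Z$.* Call one of the $5m+1$ cells $C_{u,i}$ *active* if its $\nu$-mass exceeds $\eta$. The cells are independently active, each with probability $O(T^{-1}\log T)$. Let $N_a$ be the number of active cells. Summing (7.8) over the $2^{5m+1}=T^{o(m)}$ possible active sets gives
$$Z\le e^{K_0}\,T^{-\inf(N_a+F)+o(m)}.\tag{7.9}$$

Let $w_u$ count the active cells among $C_{u,0},\dots,C_{u,3}$ with weight $1$, and those among $C_{u,-1},C_{u,4}$ with weight $1/2$. Then $\sum w_u\le N_a$. Choose $x_u$ so that $v^{x_u}$ is the nearer of $v^0,v^1$ to $\Delta_u$, and put $e_u=\min(|\Delta_u-v^{x_u}|,1)$.

Call a block *bad* if $|\Delta|\ge4$ at one of its points. Call $u$ *regular* if $0<u<m-1$ and none of the blocks $u-1,u,u+1$ is bad. If neither cell adjoining $k$ is active, then $\nabla G(k)\le2\eta$. Where $\nabla G_*(k)=20$, this forces $|\Delta|\ge4$ at $k$ or a neighbour. So for regular $u$, each of $k_{u,0},k_{u,2},k_{u,4}$ adjoins an active cell, and $w_u\ge2$.

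We claim that every regular $u$ satisfies
$$w_u+|\Delta_u|^2\ge13/6+e_u^2/3-\eta.\tag{7.10}$$
This is clear if $w_u\ge5/2$. If $w_u=2$, the active cells are $C_{u,-1}$, $C_{u,4}$ and just one of $C_{u,1},C_{u,2}$. Then $\nabla\Delta\le-1+2\eta$ at $k_{u,1}$ or at $k_{u,3}$. In other words, $\langle\Delta_u,v\rangle\ge(1-2\eta)/6$ for $v=v^1$ or $v=v^0$. Since $|v|^2=1/6$, we get
$$|\Delta_u|^2\ge|\Delta_u-v|^2+1/6-\eta,$$
which proves (7.10).

The point tests of a bad block contribute at least $16$ to $F$. This covers the right side of (7.10) for that block and both of its neighbours. The two end blocks cause a loss of at most $5$.

For a pair test joining blocks $u$ and $w$, let $y_0$ be its residual in (7.7). Then $\min(y^2,16)\ge y_0^2-e_u-e_w$. If $e_u,e_w<1$, this follows from $|y-y_0|\le e_u+e_w$ and $|y_0|\le1/2$. Otherwise the right side is negative. Adding these bounds gives
$$\begin{aligned}N_a+F&\ge F_0+\frac{2\gamma}9\tau(x)+\sum_u\Big\{\frac{e_u^2}3-\gamma(d+2)e_u\Big\}-\eta m-5\\&\ge F_0+\frac{2\gamma}9\tau-\{\gamma^2(d+2)^2+\eta\}m-5.\end{aligned}\tag{7.11}$$

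*A lower bound for $Z$.* Let $x$ minimize $\tau(x)$. Let $G^x$ equal $G_*+v^{x_u}$ on block $u$ and $G_*$ at $5m-2$ and $5m-1$. Its second differences vanish at $k_{u,1}$ if $x_u=1$ and at $k_{u,3}$ if $x_u=0$. At the other points from $5m-1$ to $10m-2$ they lie in $[5/6,21]$.

Thus $G^x$ is generated by a measure $\nu^x$ with an atom of mass $T$ at $T/4$ and $2m$ further atoms. One lies inside each $C_{u,-1}$. One lies inside $C_{u,2}$ if $x_u=1$, and inside $C_{u,1}$ if $x_u=0$.

Define the *error* at $k$ to be the larger of $|G(k)-G^x(k)|$ and $|\nu[0,k)-\nu^x[0,k)|$. We control it from left to right, using independence of increments.

With probability at least $T^{-O(1)}$, the error at $5m-1$ is at most $\eta$. For this it suffices that an interval of length $c\eta/T$ about $T/4$ have mass within $c\eta/T$ of $T$, and that the rest of $[0,5m-1)$ have mass at most $c\eta/T$.

In a cell without an atom of $\nu^x$, we require mass at most $\eta$. This has probability at least $1/2$, and takes an error $e$ to at most $2e+\eta$. At most two such cells occur in succession.

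In a cell with an atom, consider the values of
$$I=\nu[k,k+1),\qquad Y=\int_{[k,k+1)}(k+1-s)\,\nu(ds)$$
which would cancel the current error. If that error is at most $7\eta$ and $\eta$ is small, these values lie in a fixed compact subset of $\{0<Y<I\}$. Require an interval of length $c\eta$ about $k+1-Y/I$ to have mass within $c\eta$ of $I$, and the rest of the cell to have mass at most $c\eta$. By the form of the gamma density, this has probability at least $c_\eta/T$, with $c_\eta>0$ depending only on $\eta$. It reduces the error to at most $\eta$.

Hence, with probability at least $T^{-2m-o(m)}$, we have $|G-G^x|\le7\eta$ on all blocks. On this event (7.7) gives
$$2m+F\le F_0+2\gamma\tau/9+O(\eta m).$$

*Conclusion.* Combining this with the reverse of (7.8), and with (7.9) and (7.11), we obtain
$$\frac{K_0-\log Z}{\log T}=F_0+\frac{2\gamma}9\tau+O\big((\gamma^2+\eta)m\big)+o(m).$$
The constant in the $O$ term depends only on $d$. Choose $\gamma$ and then $\eta$ so that this term is at most $\gamma\kappa m/20$ in modulus. The numbers $K_0$ and $F_0$ can be computed to the accuracy needed in polynomial time, and $n^{1/5}=o(m\log T)$. Therefore an approximation of $Z$ as in (i) decides satisfiability for large $m$. Since $n\le N^5(\log N)^{O(1)}$, the stated running time would contradict (S).

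For (ii), observe that $Z$ is the product of the $n$ predictive probabilities of each observation given its predecessors. Fill each partial sample up to size $n$ with observations right censored at $0$, and reduce the failure probability by taking medians of repeated runs. Relative error $1/n$ in every factor then gives $Z$ within a bounded factor, and (i) applies. ∎
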